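# Telescoping Marching Tree: Matching the Shortest δ-Clear Path at Nearly the Cost of Finding Any Path

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Euclidean shortest-path planning in the unit cube of fixed dimension $d\ge 2$, among arbitrary obstacles accessed through a collision checker. Published finite-sample guarantees give a path within a factor $1+\varepsilon$ of the shortest path with clearance $\delta$, using roadmaps with order $\varepsilon^{-2d}\delta^{-d}$ edges. We remove the dependence on $\varepsilon$ from the running time altogether. Our Telescoping Marching Tree algorithm (TMT) returns a collision-free path, possibly of smaller clearance, that is *no longer* than the shortest $\delta$-clear path. It uses $O(\delta^{-d}\log^{d+1}(1/\delta))$ operations and segment collision checks. Conversely, every algorithm, even an adaptive and randomized one, needs $\Omega(\delta^{-d})$ checks in the worst case to find *any* path when a $\delta$-clear path exists. In this sense, optimal and feasible planning have the same worst-case complexity up to logarithms.

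On $n$ uniform random samples, TMT runs in $O(n)$ time. If the free space is a Lipschitz domain, its excess length is then $O(n^{-1/d}\log^{1+1/d}n)$ with high probability. A variant needs only padded point checks, and takes $O(N\log N)$ total time on a map with $N$ voxels. The constants depend on $d$ and are large.

## 1 Introduction

Sampling-based planners explore a configuration space through a black-box collision checker. The probabilistic roadmap (Kavraki et al., 1996) was designed to find feasible paths. PRM\* and RRT\* (Karaman and Frazzoli, 2011) are in addition asymptotically optimal. Janson, Schmerling, Clark and Pavone (2015) introduced the Fast Marching Tree algorithm (FMT\*) to speed up convergence to the optimum as a function of *execution time*. FMT\* makes one outward pass over $n$ samples, with $O(n)$ expected collision checks. Its authors bounded the probability of missing a fixed accuracy in an obstacle-free cube, and studied convergence in time numerically. They also pointed to a trade-off in the connection radius: longer edges improve the path, but there are more of them to examine.

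This trade-off governs the later finite-sample theory. Write $c^*_\delta$ for the length of the shortest path with clearance $\delta$. Janson, Ichter and Pavone (2018) proved that a roadmap with dispersion $D$ and radius $r\in(2D,\delta)$ contains a path of length at most $(1+2D/(r-2D))\,c^*_\delta$. Tsao, Solovey and Pavone (2020) obtained the bound $(1+\varepsilon)c^*_\delta$ from order $(\varepsilon\delta)^{-d}$ samples. They also showed that a sample set fixed in advance needs $\Omega(\delta^{-d})$ points to guarantee feasibility. Dayan et al. (2023) and Panasoff and Solovey (2025) improved the dimension-dependent constants.

In these constructions a sample has order $\varepsilon^{-d}$ neighbors, so the roadmap has order $\varepsilon^{-2d}\delta^{-d}$ edges. Lazy methods (Bohlin and Kavraki, 2000; Haghtalab et al., 2018) check fewer edges, but search the same graph. A feasible path, in contrast, can be found on a grid with $O(\delta^{-d})$ edges. The question is how much of this gap is an inherent cost of optimality.

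*Statement of Contributions*: We show that, in fixed dimension and for arc length, the inherent cost is at most polylogarithmic.

1. TMT returns a collision-free path of length at most $c^*_\delta$ using $O(\delta^{-d}\log^{d+1}(1/\delta))$ operations and segment checks (Theorems 4.1 and 4.6). The obstacle region may be any closed set. As in the work above, the returned path need not itself be $\delta$-clear.
2. Finding any path, given that a $\delta$-clear one exists, takes $\Omega(\delta^{-d})$ queries in the worst case. This holds for adaptive randomized algorithms that may also query exact obstacle distances (Theorem 4.7).
3. In a Lipschitz domain, TMT's excess length after $t$ operations is $O(t^{-1/d}\log^{1+1/d}t)$ (Theorems 4.5 and 4.6). Optimizing the roadmap bounds above, with one operation per edge, gives $O(t^{-1/(3d)})$.
4. The result does not depend on charging unit cost for long segments. With a padded point checker, the same guarantee holds without any segment checks (Theorem 5.1).

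Like FMT\*, TMT grows a tree outward and searches for a parent when the front reaches a sample. The new ingredient is that this search covers all distances while examining only logarithmically many candidates. The best parent at distance $\ell$ determines where to look at distance $2\ell$.

Such a search can be led astray. We show that this happens only when another part of the tree has already gained more than the search would have saved. The proof combines this observation with a minimum principle for a penalized cost-to-go.

Testing a value function from below is an idea from the theory of viscosity solutions (Barron and Jensen, 1990). Clearance-weighted lengths have been used as planning objectives (Wein et al., 2008), although here they appear only in the analysis.

*Organization*: Section 2 defines the problem. Section 3 describes TMT and its local behavior. Section 4 gives the optimality, convergence and complexity results. Section 5 treats point checks, goal regions and anytime use, and Section 6 concludes.

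*Notation*: $\|\cdot\|$ is the Euclidean norm, $\overline{xy}$ is the segment from $x$ to $y$, $B(x;r)$ is an open ball, and $\log$ is the natural logarithm. Implied constants depend only on $d$ unless stated otherwise. For a unit vector $v$, a vector $\xi$ and $S>0$, we will repeatedly use
$$
\|Sv+\xi\|\le S+\langle \xi,v\rangle+\frac{\|\xi\|^2}{2S},\tag{1}
$$
which follows from $\|w\|\le(\|w\|^2+S^2)/(2S)$.

## 2 Problem Setup

Fix $d\ge2$. The obstacle region $\mathcal X_{\rm obs}\subset\mathbb R^d$ is a closed set containing the complement of $(0,1)^d$. Its complement is $\mathcal X_{\rm free}$. We are given $x_{\rm init},x_{\rm goal}\in\mathcal X_{\rm free}$.

Let $\rho(x)=\operatorname{dist}(x,\mathcal X_{\rm obs})$. A path is a continuous curve of finite length. It is *collision-free* if $\rho>0$ along it, and *$\delta$-clear* if $\rho\ge\delta$ along it.

Let $c^*_\delta(x)$ be the least length of a $\delta$-clear path from $x_{\rm init}$ to $x$, or $\infty$ if there is none. A finite value is attained, by compactness. Put $c^*_\delta=c^*_\delta(x_{\rm goal})$, and let $c^*$ be the infimum of the lengths of collision-free paths from $x_{\rm init}$ to $x_{\rm goal}$.

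> **Feasible planning at clearance $\delta$**: If $c^*_\delta<\infty$, return a collision-free path from $x_{\rm init}$ to $x_{\rm goal}$.
>
> **Optimal planning at clearance $\delta$**: If $c^*_\delta<\infty$, return such a path of length at most $c^*_\delta$.

The planner accesses obstacles through $\texttt{CollisionFree}(x,y)$, which reports whether $\overline{xy}\subset\mathcal X_{\rm free}$. Arithmetic on reals, including square roots and floors, has unit cost.

For an integer $m\ge2$, partition the cube into $m^d$ cells of side $1/m$. Set
$$h=2\sqrt d/m,$$
so that a cell has diameter $h/2$. A *sample set of resolution $m$* is a set $V$ that consists of $x_{\rm init}$ and at most one further point per cell, and that meets every cell contained in $\mathcal X_{\rm free}$. Every point $p$ with $\rho(p)\ge h$ then has a sample within distance $h/2$. The cell centers together with $x_{\rm init}$ are one example. Random samples are treated in Section 4.2.

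## 3 The Telescoping Marching Tree Algorithm (TMT)

### 3.1 High-Level Description

TMT runs Dijkstra's algorithm on edges of length $O(h)$. When a sample is first reached, it also performs one search for a distant parent. Set
$$
R=2^{12},\qquad r=\tfrac32Rh,\qquad \ell_k=2^kRh\quad(k\ge0).
$$
Ties are broken arbitrarily.

**Algorithm 1: Telescoping Marching Tree**

1. Set $c(x_{\rm init})=0$, and $c(x)=\infty$ for the other samples. Set $V_{\rm open}=\{x_{\rm init}\}$ and $V_{\rm closed}=\emptyset$.
2. While $V_{\rm open}\ne\emptyset$, move its element $z$ of least label $c(z)$ to $V_{\rm closed}$. For each $x\in V\setminus V_{\rm closed}$ with $\|x-z\|\le r$ and $\texttt{CollisionFree}(z,x)$, do the following.
   - (a) If $c(x)=\infty$, add $x$ to $V_{\rm open}$ and call $\texttt{Telescope}(x)$. If the call returns $y$, make $y$ the parent of $x$ and set $c(x)=\max\{c(z),\,c(y)+\|x-y\|\}$.
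   - (b) If $c(z)+\|x-z\|<c(x)$, make $z$ the parent of $x$ and set $c(x)=c(z)+\|x-z\|$.
3. Among all $y\in V_{\rm closed}$ with $\texttt{CollisionFree}(y,x_{\rm goal})$, choose one minimizing $c(y)+\|y-x_{\rm goal}\|$. Return the tree path to $y$ followed by $\overline{y\,x_{\rm goal}}$. If there is no such $y$, report failure.

**Algorithm 2: $\texttt{Telescope}(x)$**

1. Set $Y_1=\{y\in V_{\rm closed}:Rh\le\|y-x\|\le3Rh\}$.
2. For $k=1,2,\dots$, do the following.
   - (a) Discard each $y\in Y_k$ that fails $\texttt{CollisionFree}(y,x)$. If none remains, go to line 3.
   - (b) Let $y_k=y_k(x)$ minimize $c(y)+\|x-y\|$ over the remaining candidates.
   - (c) Set $q_{k+1}=x+\ell_{k+1}\dfrac{y_k-x}{\|y_k-x\|}$ and $Y_{k+1}=\{y\in V_{\rm closed}:\|y-q_{k+1}\|\le Rh\}$.
3. Return the $y_k$ with least $c(y_k)+\|x-y_k\|$, if any was found.

Every candidate $y\in Y_k$ satisfies
$$
\bigl|\,\|x-y\|-\ell_k\bigr|\le Rh.\tag{2}
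$$
Since the cube has diameter $\sqrt d$, the set $Y_k$ is empty when $2^k>m$.

### 3.2 Basic Properties and Intuition

From now on, $c(x)$ denotes the final label, and a *node* is a sample with finite label. The *opener* of a node $x\ne x_{\rm init}$ is the node $z$ being processed when $x$ enters $V_{\rm open}$.

**Lemma 3.1 (One-pass structure).** *TMT terminates, and the following hold.*

*(a) Nodes are closed in nondecreasing order of label. The tree path to a node $x$ is collision-free and has length at most $c(x)$.*

*(b) If $z$ is the opener of $x$, then $c(x)\le c(z)+r$.*

*(c) Let $y$ be a node and $x\in V$, with $\|x-y\|\le r$ and $\overline{xy}$ collision-free. Then $c(x)\le c(y)+\|x-y\|$. If $x\neq x_{\rm init}$, its opener $z$ satisfies $c(z)\le c(y)$.*

*Proof.* A sample is opened at most once. Its label never increases, and is frozen when it is closed. Every label assigned while $z$ is processed is at least $c(z)$, which gives the ordering. A parent $y$ of $x$ is closed before $x$, and $c(x)\ge c(y)+\|x-y\|$. This proves (a).

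Part (b) follows from line 2(b) of Algorithm 1. For (c), either $x$ is already closed when $y$ is processed, so that $c(x)\le c(y)$, or line 2(b) is applied to the pair. In both cases $x$ is opened no later than the processing of $y$. ∎

To see why telescoping works, consider a wave moving in direction $v$. A parent at distance $\ell$ that lies $Rh$ off the ray incurs a detour of order $R^2h^2/\ell$. A parent within $h$ of the ray incurs only $O(h^2/\ell)$. The former can therefore win only if it is substantially ahead of the wave. Otherwise the direction is determined accurately enough to double $\ell$.

**Lemma 3.2 (Propagation along a beam).** *Measure lengths in units of $h$. Let $T=\ell_K$ with $K\ge1$, let $v$ be a unit vector, and suppose that the segment $\Gamma$ from $p$ to $p+Tv$ is $2$-clear. Let $u_0,\dots,u_{2^K}\in V$ satisfy $\|u_j-(p+jRv)\|\le1$, where $u_0$ is a node. Define the lag of a node $y$ by*
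$$e(y)=c(y)-c(u_0)-\langle y-u_0,v\rangle,$$
*and suppose that*
$$
e(y)\ge-2^{19}/T\quad\text{for every node $y$ within distance $3R+1$ of }\Gamma.\tag{3}
$$
*Then for $1\le j\le 2^K$, with $2^\nu$ the largest power of two dividing $j$:*

*(i) $u_j$ is a node and $e(u_j)\le4/\ell_\nu$;*

*(ii) for $1\le k\le\nu$, the node $y_k(u_j)$ is defined and lies within $2R$ of $u_{j-2^k}$.*

*Proof.* Put $P(x)=c(u_0)+\langle x-u_0,v\rangle$ and $f(w)=\|w\|-\langle w,v\rangle$. Then
$$
c(y)+\|x-y\|=P(x)+e(y)+f(x-y).\tag{4}
$$

We induct on $j$ and write $x=u_j$. For $0\le k\le\nu$, the index $j-2^k$ is divisible by $2^k$. Moreover, $j-2^\nu$ is divisible by $2^{\nu+1}$, and $e(u_0)=0$. The induction hypothesis and (1) therefore give
$$
e(u_{j-2^k})\le\frac4{\ell_k},\qquad e(u_{j-2^\nu})\le\frac2{\ell_\nu},\qquad f(x-u_{j-2^k})\le\frac2{\ell_k}.\tag{5}
$$
All segments between the $u_i$ are collision-free. By Lemma 3.1(c) applied to $u_{j-1}$, the sample $x$ is a node and $e(x)\le e(u_{j-1})+2/R$. This settles the case $\nu=0$.

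Suppose $\nu\ge1$. By (3), $e(x)\ge-64$. For $1\le k\le\nu$ it follows that
$$
c(x)-c(u_{j-2^k})\ge(2R-2)-64-1>r.
$$
In particular, $x\ne x_{\rm init}$. Let $z$ be its opener. Lemma 3.1(b) gives $c(u_{j-2^k})<c(z)$. Thus each of these nodes is closed when $\texttt{Telescope}(x)$ is called.

We claim that $u_{j-2^k}\in Y_k$ for $1\le k\le\nu$. For $k=1$, this holds because $\|x-u_{j-2}\|\in[2R-2,2R+2]$. Suppose it holds for $k$. This candidate passes the collision check, so $y_k$ is defined. The node $y_k$ is within $3R$ of $x$ if $k=1$, and within $2R$ of $u_{j-2^k}$ if $k>1$. Hence (3) applies to it. The choice of $y_k$, together with (4) and (5), gives
$$
f(x-y_k)\le\frac6{\ell_k}-e(y_k)\le\frac{2^{19}+6}{\ell_k}.
$$
Let $\omega=(x-y_k)/\|x-y_k\|$. By (2),
$$f(x-y_k)=\tfrac12\|x-y_k\|\,\|\omega-v\|^2\ge\tfrac14\ell_k\|\omega-v\|^2.$$
Consequently,
$$\ell_k\|\omega-v\|\le2\sqrt{2^{19}+6}\le\tfrac38R.$$
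Using (2) again, $\|y_k-u_{j-2^k}\|\le R+\frac38R+2\le2R$, which is (ii). If $k<\nu$, then $q_{k+1}=x-2\ell_k\omega$ is within $\frac34R+2\le R$ of $u_{j-2^{k+1}}$. This proves the claim.

By (4) and (5) with $k=\nu$, the search returns a node $y$ with $c(y)+\|x-y\|\le P(x)+4/\ell_\nu$. Finally, Lemma 3.1(c) gives
$$c(z)\le c(u_{j-1})\le P(x)-(R-2)+1<P(x).$$
Both terms of the maximum in line 2(a) of Algorithm 1 are thus at most $P(x)+4/\ell_\nu$. This proves (i). ∎

### 3.3 Conceptual Comparison with Existing Algorithms

In PRM\* and FMT\*, one radius determines both the longest edge and the number of candidate parents. TMT separates these quantities. It can use edges on every scale, while examining $O(\log m)$ candidates per sample. It does not, in general, find the shortest path through its samples.

Theta\* (Daniel et al., 2010) also adds distant parents to a local search, by offering a vertex the parent of its neighbor. It is not guaranteed to find shortest paths; see Reijgwart et al. (2026) for a recent discussion of its guarantees.

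For explicitly given polygonal obstacles in the plane, exact shortest paths can be found in near-linear time (Hershberger and Suri, 1999). The polyhedral problem in three dimensions is NP-hard (Canny and Reif, 1987). This does not conflict with our result, whose benchmark is $c^*_\delta$ and whose running time is polynomial in $1/\delta$.

## 4 Analysis of TMT

### 4.1 Optimality at a Given Clearance

**Theorem 4.1 (Optimality of TMT).** *Let $V$ be a sample set of resolution $m\ge2$. Put $\lambda=2^{32}$ and*
$$\delta_m=12\,d\,\lambda\,h\log m=O\!\left(\frac{\log m}{m}\right).$$
*For every closed obstacle region, the following hold.*

*(a) If $c^*_{\delta_m}<\infty$, then TMT returns a collision-free path of length at most $c^*_{\delta_m}$.*

*(b) Every $x\in V$ satisfies $c(x)\le c^*_{\delta_m}(x)+10h$.*

*Proof.* Measure lengths in units of $h$. Cells then have diameter $1/2$, and the cube has diameter $m/2$. Set
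$$
H=m^d,\qquad \tau=H^{-2},\qquad \delta=12\lambda\log H,\qquad \Lambda=2^{10},\qquad M=2^{20}.
$$
Thus $\delta$ is $\delta_m$ in the new units. Let $g=x_{\rm goal}$ for (a), and $g=x$ for (b). We may assume that $c^*_\delta(g)<\infty$.

*A penalized cost-to-go.* By mollifying $\rho$, choose a smooth $1$-Lipschitz function $\tilde\rho$ with $|\tilde\rho-\rho|\le1$. Define
$$
W(y)=\exp\!\left(\frac{\delta/2-\tilde\rho(y)}{\lambda}\right),\qquad
\psi(y)=\inf_\gamma\int_\gamma(1+W)\,ds,
$$
where $\gamma$ ranges over all paths in $\mathbb R^d$ from $y$ to $g$.

For a node $y$, put $\Phi(y)=c(y)+\psi(y)$. Call a node $a$ *leading* if
$$
\Phi(a)\le\Phi(x_{\rm init})\quad\text{and}\quad\Phi(a)\le\Phi(y)+\tau\ \text{ for every node }y.
$$
Choose $a=x_{\rm init}$ if this node is leading. Otherwise choose $a$ to minimize $\Phi$. In that case $a$ is leading and $\Phi(a)<\Phi(x_{\rm init})-\tau$.

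The metric $(1+W)\,ds$ is smooth and complete. By the Hopf–Rinow theorem, it has a minimizing geodesic $\sigma:[0,L]\to\mathbb R^d$ from $a$ to $g$, which we parametrize by Euclidean arc length. (If $L=0$, let $\sigma'(0)$ be any unit vector.) Write
$$\mu(s,t)=\int_s^tW(\sigma(u))\,du,$$
so that $\psi(\sigma(t))=L-t+\mu(t,L)$.

*Steps along the geodesic.* Call $T\in\{R,2R,4R,\dots\}$ *admissible at $t$* if
$$t+\Lambda T\le L\quad\text{and}\quad T\,\mu(t,t+\Lambda T)\le M.$$
Start with $t_0=0$. Let $T_i$ be the largest value admissible at $t_i$, or $R$ if there is none. If $L-t_i>R$, set $t_{i+1}=t_i+T_i$. Otherwise stop, and call the last index $I$. Note that $2T_i$ is never admissible at $t_i$, and that $T_i$ is admissible whenever $T_i\ge2R$.

Put $S_i=\sum_{j<i}1/T_j$. Let $J\le I$ be the first index such that
$$
L-t_J\le2R\qquad\text{or}\qquad(L-t_J)\,\mu(t_J,L)\le\Lambda M.\tag{6}
$$

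We use three lemmas, proved in Appendix A.

**Lemma 4.2 (Geometry of the geodesic).** *We have $\Phi(x_{\rm init})\le c^*_\delta(g)+\tau$ and $L\le1/\tau$. The path $\sigma$ is $\delta/8$-clear, and*
$$\|\sigma'(t)-\sigma'(s)\|\le\mu(s,t)/\lambda\qquad(0\le s\le t\le L).$$

**Lemma 4.3 (The penalty pays for short steps).** *For $i\le I$, we have $S_i\le\mu(0,t_i)/25+2^{13}/T_i$. Moreover, $S_J\le\mu(0,L)/25$.*

Let $x_0=a$. For $i\geq1$, choose a sample $x_i$ within $1/2$ of $\sigma(t_i)$. Put
$$
\xi_i=x_i-\sigma(t_i),\qquad v_i=\sigma'(t_i),\qquad E_i=c(x_i)-c(a)-t_i-\langle\xi_i,v_i\rangle.
$$

**Lemma 4.4 (The tree follows the geodesic).** *For $i\le I$, the sample $x_i$ is a node, and*
$$E_i\le4S_i+\tfrac12\mu(0,t_i)\le\mu(0,t_i)+2^{15}/T_i.$$

Lemma 4.4 is where the choice of $a$ matters. A node that could divert the search would have a value of $\Phi$ smaller than $\Phi(a)-\tau$.

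We also need to estimate the cost of rejoining $\sigma$. For $0\le s<t\le L$ and $w\in\mathbb R^d$, the curve
$$\eta(u)=\sigma(u)+\frac{t-u}{t-s}\,w\qquad(s\le u\le t)$$
runs from $\sigma(s)+w$ to $\sigma(t)$. Applying (1) to $\eta'$ and integrating gives, for any unit vector $v$,
$$
\operatorname{length}(\eta)\le t-s-\langle w,v\rangle+\|w\|\max_{[s,t]}\|\sigma'-v\|+\frac{\|w\|^2}{2(t-s)}.\tag{7}
$$

*Proof of (b).* We have $T_I=R$ and $\|x_I-g\|\le L-t_I+1/2\le r$. Since $\rho(g)\geq\delta$, the segment $\overline{x_Ig}$ is collision-free. Lemmas 3.1(c), 4.4 and 4.2 give
$$
c(g)\le c(a)+L+E_I+1\le\Phi(a)+9\le c^*_\delta(g)+10.
$$

*Proof of (a).* The segment $\overline{x_Jg}$ lies within $2R+1$ of $\sigma$. This is immediate under the first alternative in (6). Under the second, Lemma 4.2 shows that
$$\|\sigma(t)-\sigma(t_J)-(t-t_J)v_J\|\le\Lambda M/\lambda=1/4\qquad(t_J\le t\le L),$$
so the segment even lies within $1$ of $\sigma$. It is therefore collision-free. The returned length $c_{\rm out}$ satisfies
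$$c_{\rm out}\le c(x_J)+\|x_J-g\|.$$

Suppose $J=0$. If $a=x_{\rm init}$, then $c_{\rm out}\le\|x_{\rm init}-g\|\le c^*_\delta$. Otherwise $c_{\rm out}\le\Phi(a)<\Phi(x_{\rm init})-\tau\le c^*_\delta$.

Suppose $J\ge1$. Then $L-t_J\ge T_{J-1}$. Indeed, either $T_{J-1}$ is admissible, or it equals $R$ and $L-t_{J-1}>2R$. Apply (7) on $[t_J,L]$ with $w=\xi_J$ and $v=v_J$ to obtain
$$
\|x_J-g\|\le L-t_J-\langle\xi_J,v_J\rangle+\tfrac12\mu(t_J,L)+S_J.
$$
Lemmas 4.3 and 4.4 now give
$$
c_{\rm out}\le c(a)+L+5S_J+\tfrac12\mu(0,L)\le\Phi(a)-\tfrac14\mu(0,L).
$$
Since (6) fails at index $0$, we have $\mu(0,L)>\Lambda M/L\ge4\tau$. Hence $c_{\rm out}\le\Phi(x_{\rm init})-\tau\le c^*_\delta$. ∎

### 4.2 Convergence Rate

Given $n$ independent uniform samples from $\mathcal X_{\rm free}$, set
$$m=\bigl\lfloor(n/(3\log n))^{1/d}\bigr\rfloor.$$
Keep one sample from each occupied cell, add $x_{\rm init}$, and run TMT. Let $c_n$ be the returned length, or $\infty$ on failure.

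**Theorem 4.5 (Convergence rate of TMT).** *Suppose $m\ge2$. With probability at least $1-n^{-2}$,*
$$c_n\le c^*_{\delta_m},\qquad\text{where }\ \delta_m=O\bigl(n^{-1/d}\log^{1+1/d}n\bigr).$$
*If $c^*_\delta\to c^*$ as $\delta\to0$, then $c_n\to c^*$ almost surely. If $\mathcal X_{\rm free}$ is a connected Lipschitz domain, then for large $n$, with probability at least $1-n^{-2}$,*
$$c_n-c^*\le C\,n^{-1/d}\log^{1+1/d}n,$$
*where $C$ depends on the planning problem.*

*Proof.* A cell contained in $\mathcal X_{\rm free}$ is empty with probability at most $\exp(-n/m^d)\le n^{-3}$. A union bound and Theorem 4.1 give the first assertion. The second follows from the Borel–Cantelli lemma and $c_n\ge c^*$.

For the third, it suffices to show that $c^*_\delta\le c^*+C'\delta$ for small $\delta$. Near its boundary, the domain is locally the epigraph of a Lipschitz function. Hence its closure has a finite open cover $\{U_i\}$, with vectors $b_i$ and a constant $\kappa>0$, such that
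$$B(y+tb_i;\kappa t)\subset\mathcal X_{\rm free}$$
for all $y\in U_i\cap\operatorname{cl}(\mathcal X_{\rm free})$ and all small $t>0$.

Take a smooth subordinate partition of unity $\{\varphi_i\}$ with compact supports, and let $F=\sum_i\varphi_ib_i$. Starting from $y\in\mathcal X_{\rm free}$, apply successively the displacements $t\varphi_i(y)(b_i+w)$, where $\|w\|<\kappa$. For $t$ small, uniformly in $y$, each nonzero displacement starts in $U_i$ and so ends in $\mathcal X_{\rm free}$. Thus $\rho(y+tF(y))\ge\kappa t$.

The map $y\mapsto y+tF(y)$ multiplies lengths by at most $1+t\operatorname{Lip}(F)$. Apply it to a collision-free path with $t=\delta/\kappa$, and reconnect the endpoints by segments of length at most $t\max\|F\|$. These segments are $\delta$-clear for small $\delta$, because the endpoints are interior points. Taking the infimum over paths gives the required bound. ∎

### 4.3 Computational Complexity

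**Theorem 4.6 (Computational complexity of TMT).** *At resolution $m$, TMT uses $O(m^d\log m)$ operations and segment checks. Consequently, for $\delta\le1/2$, it solves optimal planning at clearance $\delta$ with*
$$O\bigl(\delta^{-d}\log^{d+1}(1/\delta)\bigr)$$
*operations and checks. On $n$ given random samples, as in Section 4.2, it uses $O(n)$ of each.*

*Proof.* Store the samples by cell. A ball of radius $3Rh$ meets $O(1)$ cells, so each neighbor set and each $Y_k$ can be listed in constant time. Each sample causes at most one telescoping search, with $O(\log m)$ levels. It also causes $O(1)$ heap operations, each costing $O(\log m)$. The final scan costs $O(m^d)$.

For the second assertion, use the cell centers with $m=\lceil C\delta^{-1}\log(1/\delta)\rceil$, where $C=C(d)$ is large enough that $\delta_m\le\delta$. Then $c^*_{\delta_m}\le c^*_\delta$. For the third, assigning samples to cells takes $O(n)$ time, and $m^d\log m=O(n)$. ∎

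The next theorem, proved in Appendix B, shows that only the logarithmic factors can be improved.

**Theorem 4.7 (Lower bound for feasible planning).** *Let $\delta\le1/200$. Consider an adaptive randomized algorithm that makes at most $Q$ queries, each a segment check or an evaluation of $\rho$. Suppose that it returns a collision-free path from $x_{\rm init}$ to $x_{\rm goal}$ with probability at least $2/3$ on every problem with $c^*_\delta\le2\sqrt d+2$. Then $Q=\Omega(\delta^{-d})$.*

## 5 Extensions

### 5.1 Planning with Point Checks Only

**Overview**: In many implementations, checking a segment takes time proportional to its length (Panasoff and Solovey, 2025). The long edges of TMT would then be expensive. They can instead be certified from edges of half their length, in the spirit of dyadic algorithms for the Radon transform (Brady, 1998).

Set $b=8Rh\log_2m$. Suppose that $\texttt{Clear}(x)$ returns true whenever $\rho(x)\ge2b$, and false whenever $\rho(x)<b$. Either answer is allowed in between. This is a point collision check with a safety margin.

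**Changes to TMT's implementation**: Report failure if $x_{\rm init}$ fails $\texttt{Clear}$. Otherwise let $V$ consist of $x_{\rm init}$ and the cell centers that pass. Store every $y_k(x)$, and replace the segment checks as follows.

1. Accept all edges of length at most $r$ in Algorithm 1, line 2, and all candidates in $Y_1$.
2. For $k\geq1$, accept $y\in Y_{k+1}$ if some closed node $w$ has $y_k(w)$ defined and satisfies
$$\|w-y_k(x)\|\le2Rh,\qquad\|y_k(w)-y\|\le2Rh.$$
3. For the final scan, take a $1/m$-net of the unit sphere with $O(m^{d-1})$ directions. For each direction $\omega$, test the points $x_{\rm goal}+jh\omega$, $j=0,\dots,m$, stopping at the first failure. Accept every node within $2h$ of a point that passed.

**Theorem 5.1 (TMT with point checks).** *The modified algorithm returns only collision-free paths and satisfies both conclusions of Theorem 4.1. It uses $O(m^d)$ calls to $\texttt{Clear}$ and $O(m^d\log m)$ operations.*

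*Proof.* Use units of $h$. Rule 2 examines $O(1)$ nodes, and rule 3 examines $O(m^d)$ points. This gives the complexity bounds.

We show by induction that a segment accepted at level $k$ is $(b-4Rk)$-clear. Segments accepted by rule 1 have length at most $3R$, so they are $(b-3R)$-clear. For rule 2, let $o$ be the midpoint of $\overline{xy}$. By (2) and the definition of $Y_{k+1}$,
$$\|o-y_k(x)\|\le\tfrac32R,\qquad\|o-w\|\le\tfrac72R.$$
Thus $\overline{xo}$ lies within $4R$ of $\overline{x\,y_k(x)}$, and $\overline{oy}$ lies within $4R$ of $\overline{w\,y_k(w)}$. This completes the induction. Since $k\le\log_2m$, all these segments are $b/2$-clear. Segments accepted by rule 3 are $(b-3)$-clear.

It remains to check that the proof of Theorem 4.1 retains the samples and edges it needs. We have $\delta/8\ge2b+2R+2$. Every sample in that proof is chosen near $\sigma$, where all cell centers pass. Lemma 3.1 continues to hold by rule 1.

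In Lemma 3.2, the candidate $u_{j-2}$ is accepted at level $1$ by rule 1. For $1\le k<\nu$, the candidate $u_{j-2^{k+1}}$ is accepted at level $k+1$ with the witness $w=u_{j-2^k}$. Indeed, this witness is closed, and the two required inequalities are conclusion (ii) at level $k$ for the indices $j$ and $j-2^k$. Both have already been established at that stage of the induction.

Finally, $\overline{x_Jg}$ is $(2b+1)$-clear and has length at most $m/2$. Some ray in rule 3 stays within $1/2$ of it over its whole length. Hence $x_J$ is accepted. ∎

If the obstacles inside the cube are a union of cells of a map with $N=m^d$ voxels, a linear-time Euclidean distance transform (Maurer et al., 2003) approximates $\rho$ to within $h$. Thresholding at $3b/2$ implements $\texttt{Clear}$. The total planning time, including all line-of-sight certification, is then $O(N\log N)$.

### 5.2 Goal Regions and Anytime Use

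For a goal region, return the node of least label in that region. Suppose that a $(\delta_m+h)$-clear path of length $\ell$ leads from $x_{\rm init}$ to a point $p$ with $B(p;h)$ inside the region. A sample $x$ in the cell of $p$ then lies in the region, and $c^*_{\delta_m}(x)\le\ell+h/2$. By Theorem 4.1(b), the returned length is at most $\ell+11h$.

If $\delta$ is not known, run TMT on cell centers for $m=2,4,8,\dots$ and retain the best path. The running times grow geometrically. Thus the guarantee of Theorem 4.6 holds simultaneously for every $\delta\le1/2$, with no parameter to choose.

## 6 Conclusions

In fixed dimension and among arbitrary obstacles, matching the shortest $\delta$-clear path has the same worst-case complexity, up to logarithmic factors, as finding any path when a $\delta$-clear one exists. One outward pass suffices, provided that each sample searches for its parent across scales.

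Several questions remain. First, the constants in the proof are far too large to certify practical instances, and no numerical experiments are reported here. It would be useful to determine how small $R$ and $\lambda$ can be. Second, a factor $\log^{d+1}(1/\delta)$ separates the two complexity bounds. Third, the argument treats Euclidean arc length only. Whether the same conclusion holds for line-integral costs or under differential constraints is open.

## Appendix A: Proofs for Lemmas 4.2–4.4

Throughout this appendix, $h=1$.

*Proof of Lemma 4.2.* There is a $(\delta-1/2)$-clear path $\gamma$ from $x_{\rm init}$ to $g$ of length at most $\min\{c^*_\delta(g),H\}$. If $c^*_\delta(g)\le H$, take a shortest $\delta$-clear path. Otherwise consider the closed cells that meet such a path. They contain a chain of distinct cells from $x_{\rm init}$ to $g$ in which consecutive cells intersect. Crossing each by one segment gives a path of length at most $H/2$ with the required clearance.

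Along $\gamma$ we have $\tilde\rho\ge3\delta/4$, so $W\le H^{-3}$. Hence
$$
\Phi(x_{\rm init})=\psi(x_{\rm init})\le\min\{c^*_\delta(g),H\}+\tau.
$$
It follows that $L\le\psi(a)\le\Phi(a)\le H+1\le1/\tau$.

Suppose $\rho(\sigma(t))<\delta/8$. Since $\rho(g)\ge\delta$, we have $t+1\le L$. On $[t,t+1]$ we have $\tilde\rho\le\delta/8+2\le\delta/4$, so $W\ge H^3$. This contradicts $\psi(a)\le H+1$.

Finally, the geodesic equation in Euclidean arc length says that $\sigma''$ is the component of $\nabla\log(1+W)$ orthogonal to $\sigma'$. Since $\|\nabla W\|\le W/\lambda$, we obtain $\|\sigma''\|\le W(\sigma)/\lambda$. Integrating proves the last assertion. ∎

*Proof of Lemma 4.3.* Regard $\mu$ as a measure on $[0,L]$, and define the windows $U_j=[t_j,t_j+2\Lambda T_j]$. Since $2T_j$ is not admissible at $t_j$,
$$
U_j\subset[0,L]\quad\Longrightarrow\quad\mu(U_j)>\frac{M}{2T_j}.\tag{8}
$$

Fix $s\in[0,L]$, and call $j$ *paid* if $\mu(U_j\cap[0,s])\ge M/(4T_j)$. We bound the contribution of paid indices by a Vitali selection. Process them in nondecreasing order of $T_j$, and select an index if its window is disjoint from all windows selected earlier. Every paid window $U_j$ then meets a selected window $U_k$ with $T_k\le T_j$.

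Fix a selected $k$ and a dyadic value $T\ge T_k$. The times $t_j$ with $T_j=T$ are at least $T$ apart. Those whose windows meet $U_k$ lie in an interval of length at most $4\Lambda T$, so there are at most $5\Lambda$ of them. Summing over $T$ and then over $k$ gives
$$
\sum_{j\text{ paid}}\frac1{T_j}\le\sum_{k\text{ selected}}\frac{10\Lambda}{T_k}\le\frac{40\Lambda}{M}\,\mu(0,s)\le\frac{\mu(0,s)}{25}.\tag{9}
$$

For the first assertion, take $s=t_i$, and let $j<i$ be unpaid. By (8), $t_j+2\Lambda T_j>t_i$. We also have $T_j\ge T_i/2$. Otherwise $T_j\le T_i/4$, so $T_i$ is admissible and $U_j\subset[0,t_i+\Lambda T_i]\subset[0,L]$. This would give
$$
\mu(U_j\cap[0,t_i])>\frac M{2T_j}-\frac M{T_i}\ge\frac M{4T_j},
$$
contrary to $j$ being unpaid.

For each dyadic $T\ge T_i/2$, at most $2\Lambda$ indices satisfy $T_j=T$ and $t_i-2\Lambda T<t_j<t_i$. The unpaid indices therefore contribute at most $8\Lambda/T_i=2^{13}/T_i$ to $S_i$. Together with (9), this proves the first assertion.

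For the second, take $s=L$. We show that every $j<J$ is paid. If $U_j\subset[0,L]$, this follows from (8). Otherwise $L-t_j<2\Lambda T_j$, and the failure of (6) at $j$ gives
$$\mu(t_j,L)>\frac{\Lambda M}{L-t_j}>\frac M{2T_j}.$$
Now (9) applies. ∎

*Proof of Lemma 4.4.* The second inequality follows from the first and Lemma 4.3. We prove the first by induction, starting from $E_0=0$.

Suppose it holds for some $i<I$. Write $T=T_i$, $p=\sigma(t_i)$, $v=v_i$ and $\mu_i=\mu(t_i,t_{i+1})$. Define
$$e(y)=c(y)-c(x_i)-\langle y-x_i,v\rangle.$$
Expanding the definitions and using Lemma 4.2,
$$
\begin{aligned}
E_{i+1}-E_i&=e(x_{i+1})+\bigl(\langle\sigma(t_{i+1})-p,v\rangle-T\bigr)+\langle\xi_{i+1},v-v_{i+1}\rangle\\
&\le e(x_{i+1})+\frac{\mu_i}{2\lambda}.
\end{aligned}
$$
It therefore suffices to prove
$$
e(x_{i+1})\le\frac4T+\frac{\mu_i}{4}.\tag{10}
$$

*Case 1: $T=R$.* The segment $\overline{x_ix_{i+1}}$ has length at most $R+1$ and is collision-free. By Lemma 3.1(c), $e(x_{i+1})\le f(x_{i+1}-x_i)$, where $f(w)=\|w\|-\langle w,v\rangle$. The vector $x_{i+1}-x_i$ differs from $Rv+\xi_{i+1}-\xi_i$ by at most $R\mu_i/\lambda$. Since $f$ is $2$-Lipschitz, (1) gives
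$$e(x_{i+1})\le\frac1{2R}+\frac{2R\mu_i}{\lambda},$$
which implies (10).

*Case 2: $T\ge2R$.* Now $T$ is admissible. Put $t^+=t_i+\Lambda T$. For $t\in[t_i,t^+]$, Lemma 4.2 gives
$$
\|\sigma'(t)-v\|\le\frac M{\lambda T},\qquad\|\sigma(t)-p-(t-t_i)v\|\le\frac{\Lambda M}{\lambda}=\frac14.\tag{11}
$$
Choose samples $u_j$ within $1/2$ of $\sigma(t_i+jR)$, with $u_0=x_i$ and $u_{T/R}=x_{i+1}$. By (11), these samples and the segment $\Gamma$ from $p$ to $p+Tv$ satisfy the geometric hypotheses of Lemma 3.2. Once (3) is verified, that lemma gives $e(x_{i+1})\le4/T$, and hence (10).

Let $y$ be a node within $3R+1$ of $\Gamma$. By (11), we can write $y=\sigma(s)+w$, with $s\in[t_i,t_{i+1}]$ and $\|w\|\le4R$. Join $y$ to $\sigma(t^+)$ by the curve $\eta$ of (7). Since $t^+-s\ge(\Lambda-1)T$,
$$
\operatorname{length}(\eta)\le t^+-s-\langle w,v\rangle+\frac1T\left(\frac{4RM}{\lambda}+\frac{8R^2}{\Lambda-1}\right).
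$$
Also, $\|\eta'\|\le1+2/(\Lambda-1)$ and $W(\eta(u))\le\exp(4R/\lambda)\,W(\sigma(u))$. The product of these two factors is at most $1+2^{-8}$. By admissibility,
$$
\int_\eta W\,ds\le\mu(s,t^+)+\frac{2^{-8}M}{T}.
$$
The three error constants sum to $4+2^{27}/1023+2^{12}<2^{18}$. Following $\eta$ and then $\sigma$ therefore gives
$$
\psi(y)\le L-s+\mu(s,L)-\langle w,v\rangle+\frac{2^{18}}T.
$$

On the other hand,
$$
\begin{aligned}
c(y)&=e(y)+c(a)+t_i+E_i+\langle y-p,v\rangle\\
&\le e(y)+c(a)+s+E_i+\langle w,v\rangle.
\end{aligned}
$$
Add the last two estimates, and use the induction hypothesis $E_i\le\mu(0,t_i)+2^{15}/T$. This gives
$$
\Phi(y)\le\Phi(a)+e(y)+\frac{2^{18}+2^{15}}T.
$$
Since $a$ is leading, $\Phi(y)\ge\Phi(a)-\tau$. Moreover, $\tau\le1/L\le1/T$. Therefore
$$e(y)\ge-\frac{2^{18}+2^{15}+1}{T}\ge-\frac{2^{19}}T.$$
This is (3), and the induction is complete. ∎

## Appendix B: Proof of the Lower Bound

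*Proof of Theorem 4.7.* Let $k=\lfloor1/(16\delta)\rfloor\ge12$ and $s=1/k$.

*The environments.* Divide the slab $s\le x_1\le1-s$ into $P=k^{d-1}$ corridors by the walls $x_j\in s\mathbb Z$, for $j=2,\dots,d$. Add the cross walls $x_1=is$, for $i=1,\dots,k-1$.

In each corridor, cut a *door* in each cross wall. The door in wall $i$ is a relatively open $(d-1)$-dimensional ball of radius $s/16$. Its center is displaced from the corridor's axis by $(-1)^is/4$ in the second coordinate. The remaining walls and the complement of the open cube form the *fixed obstacle*. Closing a door adds it to the obstacle region.

Put $x_{\rm init}=(s/2,1/2,\dots,1/2)$ and $x_{\rm goal}=(1-s/2,1/2,\dots,1/2)$. Suppose that all doors of one corridor are open. Pass perpendicularly through their centers, and move sideways only halfway between walls. The resulting path has clearance at least $s/16\ge\delta$ and length at most $2\sqrt d+2$.

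*Each query depends on few doors.* If a segment meets the fixed obstacle, its answer depends on no door. Otherwise it meets at most two doors, because the alternating displacements prevent a line from passing through three consecutive ones.

Every point is within distance $s$ of the fixed obstacle. A distance query therefore depends only on doors within distance $s$, and there are at most $3^d$ of these. Thus each query has an associated set of at most $3^d$ doors, determined by the query alone, whose states determine its answer. We say that it *inspects* these doors.

*The input distribution.* Independently in each corridor, close one uniformly random door. Call this infeasible environment $\mathcal E_0$. Obtain $\mathcal E_\kappa$ by reopening the closed door of a uniformly random corridor $\kappa$. By fixing the algorithm's random bits (Yao, 1977), it suffices to bound the success probability of a deterministic algorithm on $\mathcal E_\kappa$.

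Run the algorithm on $\mathcal E_0$, allowing at most $Q$ queries. Call a corridor *exposed* if its closed door is inspected. If $\kappa$ is not exposed, the run on $\mathcal E_\kappa$ is identical to this run. The output of this run is feasible in at most one $\mathcal E_\kappa$, since it must use the reopened door, which is closed in all the others. The success probability is therefore at most
$$\frac{\mathbb E[\text{number of exposed corridors}]+1}{P}.$$

At most $4\cdot3^dQ/(k-1)$ corridors have more than $(k-1)/4$ inspected doors. Now fix a corridor and condition on the doors of all the others. Until its closed door is inspected, its doors are inspected in the same order as if they were all open. The closed door is thus among the first $\lfloor(k-1)/4\rfloor$ inspected with probability at most $1/4$.

Combining these estimates gives
$$
\frac23\le\frac14+\frac{4\cdot3^dQ}{(k-1)P}+\frac1P.
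$$
Since $P\ge12$, we conclude that
$$Q\ge\frac{(k-1)k^{d-1}}{12\cdot3^d}=\Omega(\delta^{-d}).\qquad ∎$$
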